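# Equal-Revenue Complexity: When, and How Fast, Mechanism Design Reduces to Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random sampling turns a pricing algorithm into an incentive-compatible mechanism when the market is large relative to the complexity of the class of offers. The standard complexity measures give only sufficient conditions for this. We give a measure that is also necessary: the amount by which the class overfits a market of equal-revenue bidders. For quasi-linear preferences and prices in $[1,h]$, some mechanism converges to the optimal profit if and only if this measure is finite at every accuracy. In that case random sampling converges too, with any approximation algorithm, once random discounts and an occasional flat fee are added. For attribute auctions the measure also determines the rate. We give a new black-box reduction whose loss is optimal for *every* class of pricing functions, up to a constant factor in the accuracy and a factor $O(\log h)$. As applications, for fixed $h$, the market size needed for a $(1+\epsilon)$-approximation is $\Theta(\epsilon^{-2}\log^{3/2}(1/\epsilon))$ for monotone pricing and $\tilde\Theta(\epsilon^{-(d+1)})$ for Lipschitz pricing in $d$ dimensions.

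*Key words:* Mechanism Design, Profit Maximization, Attribute Auctions, Equal-Revenue Distribution, Shapley Value, Learnability.

## 1 Introduction

Consider a seller who has goods in unlimited supply and no prior distribution over the bidders. She wants to earn nearly as much as the best offer in a class $\mathcal G$, such as a class of item pricings or of functions from public attributes to prices. Balcan, Blum, Hartline and Mansour [3] reduced this problem to algorithm design. Their auction, RSO, splits the bidders at random, runs a pricing algorithm on each half, and makes the resulting offer to the other half. It is nearly optimal once the market is large relative to the log-cardinality, covering numbers or VC-dimension of $\mathcal G$.

This leaves three basic questions. For which classes does a convergent mechanism exist? How large a market does the best mechanism need? Is a pricing algorithm enough to build that mechanism?

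The analysis of RSO cannot answer them. Let $\mathcal G$ be the nondecreasing functions from $[0,1]$ to $[1,2]$, and let bidder $i\le n$ have attribute $i/n$ and value $1+i/(n+1)$. An exact algorithm may price each attribute at the value of the first sampled bidder at or to the right of it, and at 2 if there is none. Every other bidder is then priced out, and RSO earns nothing. Discretizing prices helps, but the bounds of [3] then require a market of size about $\epsilon^{-3}$, which is far from optimal.

Our starting point is a market in which there is nothing to learn. If values come from the equal-revenue distribution, all offers have the same expected profit, and no mechanism has more. Any further profit that the best offer makes in hindsight is overfitting. We call the largest such excess, beyond an $\epsilon$ fraction of the expected profit, the *equal-revenue complexity* $\kappa_\epsilon$ of the class. It is a lower bound on the loss of every mechanism. We show that it is essentially the only obstacle, even for worst-case bidders and a seller who can access $\mathcal G$ only through an algorithm.

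**Our contributions:** Throughout, offers price every outcome in $[1,h]$.

*When mechanism design is possible.* For multi-parameter quasi-linear bidders, a convergent mechanism exists if and only if $\kappa_\epsilon<\infty$ for all $\epsilon$. Equivalently, the bidders' *utilities* obey a uniform law of large numbers, although their payments need not. Whenever this holds, a discounted version of RSO turns any $\beta$-approximation algorithm into a $\beta(1+\epsilon)$-approximation mechanism for large markets (Theorems 3 and 4). So the reduction to algorithm design is available whenever any convergent mechanism is.

*An optimal reduction for attribute auctions.* Let $\mathrm{loss}_\epsilon$ be the least additive loss with which any mechanism, efficient or not, can be a $(1+\epsilon)$-approximation. For every class of pricing functions we prove
$$\kappa_\epsilon\le \mathrm{loss}_\epsilon,\qquad \mathrm{loss}_{10\epsilon}\le 8(1+\ln h)\,\kappa_\epsilon .$$
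The upper bound comes from one mechanism, which makes $n\cdot\mathrm{poly}(\log h,1/\epsilon)$ calls to an exact pricing algorithm (Theorem 6). It prices each bidder according to a Shapley value computed in the presence of phantom bidders.

*Explicit rates.* For fixed $h$, we express the optimal market size through the fat-shattering dimension, up to logarithmic factors, and attain it with any approximation algorithm (Theorem 12). This gives the rate for Lipschitz pricing. For monotone pricing, computing $\kappa_\epsilon$ is a classical planar matching problem, and we obtain the rate up to a constant (Theorem 14).

**Related Work:** Later work on the sample complexity of auctions gives sufficient conditions through pseudo-dimension and margins [4,16,17]. Devanur, Huang and Psomas [11] treat stochastically ordered side information. Constant-factor auctions against monotone prices appear in [1,5].

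Equal-revenue lower bounds are due to Goldberg et al. [12]. The closest result to ours is by Chen, Gravin and Lu [9]. They characterize exactly which monotone digital-goods benchmarks are attainable, using the equal-revenue measure restricted to arbitrary upward-closed sets. Those priors are correlated, and their auction is constructed over the whole space of bid vectors. We need only independent priors and polynomially many calls to an algorithm.

Several of our tools have earlier sources.

- Predicting with an optimizer run on random labels goes back to Cover [10] and to Cesa-Bianchi and Shamir [8]. Zou [21] gives a leave-one-out version for binary labels, with an interpolation like that in Lemma 8. For binary labels the resulting marginal values are automatically valid predictions. For prices they need not be implementable, and Lemmas 9–11 deal with this.
- Blum and Hartline [6] use hallucinated sales in online auctions.
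- Discounting a menu to make it robust is Nisan's argument in [3]; see also [14].
- Han et al. [13] chain one-sided Lipschitz rewards to get regret $\tilde O(\sqrt T)$ against one-dimensional Lipschitz bidding policies. Theorem 12 is in the same spirit. For Lipschitz reserve prices in $d$ dimensions, with weaker feedback, the bound of [7] corresponds to market size $\tilde O(\epsilon^{-(d+2)})$.

**Structure of this paper:** Section 2 defines the model and the complexity measure. Section 3 treats general preferences. Section 4 gives the optimal reduction for attribute auctions, and Section 5 computes rates. Section 6 lists what remains open.

## 2 Model, Notation, and Definitions

### 2.1 Offers and Mechanisms

A bidder $\tau=(x,v)$ has a public attribute $x$ and a private valuation $v\ge0$ on a set of outcomes, with finitely many nonzero entries. Utilities are quasi-linear, and buying nothing gives utility zero. Write $|\tau|=\max_o v(o)$ and $z\tau=(x,zv)$. The set of allowed valuations is any set closed under positive scaling. Unit-demand, additive and general combinatorial valuations are examples.

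An *offer* $g$ sets a price $g(x,o)\in[1,h]$ for every attribute and outcome, where $h>1$. A bidder chooses her best option, breaking ties toward higher payments. We write $g(\tau)$ for her payment and $u_g(\tau)$ for her utility. A *market* $S$ is a finite multiset of bidders. For a fixed nonempty class $\mathcal G$, let
$$g(S)=\sum_{\tau\in S}g(\tau),\qquad \mathrm{OPT}(S)=\sup_{g\in\mathcal G}g(S).$$
A $\beta$-approximation algorithm returns $g\in\mathcal G$ with $g(S)\ge \mathrm{OPT}(S)/\beta$. In an *attribute auction* there is one outcome, so $v$ is a number and $g$ is a pricing function $g(x)$.

Mechanisms are incentive compatible and individually rational, with nonnegative payments. They may use prices outside $\mathcal G$. Ours give each bidder a menu that does not depend on her bid, so they are truthful for every outcome of their coins. Let $\mathrm{profit}(S)$ denote expected profit. We assume measurability throughout.

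**Definition 1** The *optimal loss* $\mathrm{loss}_\epsilon$ is the infimum of all $A$ for which some mechanism has $(1+\epsilon)\,\mathrm{profit}(S)\ge\mathrm{OPT}(S)-A$ on every market. The *optimal market size* $\mathrm{size}_\epsilon$ is the infimum of all $A\ge0$ for which some mechanism has $(1+\epsilon)\,\mathrm{profit}(S)\ge \mathrm{OPT}(S)$ whenever $\mathrm{OPT}(S)\ge A$.

The second quantity is the one bounded in [3]. By rearranging, for $\epsilon\le1$,
$$\mathrm{size}_{2\epsilon}\le 3\,\mathrm{loss}_\epsilon/\epsilon. \tag{1}$$

### 2.2 Equal-Revenue Markets

We use the following form of Myerson's payment identity [18].

**Lemma 1** *The function $s\mapsto g(\tau/s)$ is nonincreasing, and for $a>0$,*
$$\int_a^\infty g(\tau/s)\,ds=a\,u_g(\tau/a),\qquad \int_0^\infty g(\tau/s)\,ds=|\tau|.$$

*Proof:* The function $s\,u_g(\tau/s)=\max\{0,\max_o[v(o)-s\,g(x,o)]\}$ is convex, with subgradient $-g(\tau/s)$. It tends to $|\tau|$ as $s\to0$ and vanishes for $s\ge|\tau|$. □

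For $|\tau|=1$, a *cluster of weight $w$* consists of the bidders $\tau/s$, where $s$ ranges over a Poisson process of rate $w$ on $(0,\infty)$. Bidders with $s>1$ never buy from $\mathcal G$, and we delete them when a finite market is needed. What remains is a Poisson($w$) number of independent bidders $z\tau$ with $\Pr[z\ge y]=1/y$ for $y\ge1$.

An *equal-revenue market* $\Pi$ is a finite union of independent clusters, and $w(\Pi)$ is their total weight. By Lemma 1, **every offer has expected profit exactly $w(\Pi)$.**

**Definition 2** The *equal-revenue complexity* of $\mathcal G$ is
$$\kappa_\epsilon=\sup_\Pi\ \big(\mathbf E\,\mathrm{OPT}(\Pi)-(1+\epsilon)\,w(\Pi)\big).$$

The empty market shows that $\kappa_\epsilon\ge0$.

## 3 Generic Reductions

### 3.1 A Lower Bound for Every Class

**Theorem 2** *For every class, $\mathrm{loss}_\epsilon\ge\kappa_\epsilon$ and $\mathrm{size}_\epsilon\ge(\kappa_{2\epsilon}-4h)/(4\epsilon)$.*

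*Proof:* We first show that no mechanism earns more than $w(\Pi)$ on $\Pi$ in expectation. Condition on the number of bidders in each cluster, and consider a bidder $z\tau$. Let $a(z)\in[0,1]$ be the expected value, under $\tau$, of her outcome. Incentive compatibility and individual rationality bound her expected payment by $za(z)-\int_1^z a$. For every $Y>1$,
$$\int_1^Y\Big(za(z)-\int_1^z a\Big)\frac{dz}{z^2}=\frac1Y\int_1^Y a\le1 .$$
So each bidder pays at most 1 in expectation. There are $w(\Pi)$ bidders in expectation, and the first claim follows.

For the second claim, let $4h<k<\kappa_{2\epsilon}$. Choose $\Pi$ with $\mathbf E\,\mathrm{OPT}(\Pi)\ge(1+2\epsilon)w(\Pi)+k$, and add an independent cluster of weight $k/(2\epsilon)$. This raises $\mathbf E\,\mathrm{OPT}$ by at least that weight. The new market therefore has weight $\Lambda\ge k/(2\epsilon)$ and $\mathbf E\,\mathrm{OPT}\ge(1+2\epsilon)\Lambda$.

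The profit of a fixed offer has mean $\Lambda$ and variance at most $h\Lambda$, so $\Pr[\mathrm{OPT}<\Lambda/2]\le4h/\Lambda$. A mechanism that is a $(1+\epsilon)$-approximation whenever $\mathrm{OPT}\ge\Lambda/2$ would thus give $(1+\epsilon)\Lambda\ge(1+2\epsilon)\Lambda-2h$. This contradicts $\epsilon\Lambda>2h$. Hence $\mathrm{size}_\epsilon\ge\Lambda/2\ge k/(4\epsilon)$. □

The proof applies even to Bayesian incentive-compatible mechanisms that know the distribution of $\Pi$.

### 3.2 Random Sampling with Discounts

Let $0<\epsilon\le1/4$, $H=(2h/\epsilon)^2$ and $J=1+\ln H$. Since $J\le2\sqrt H$, we have $\epsilon H/J\ge h$. Given an algorithm $\mathcal A$, the mechanism DRSO (Discounted RSO) is as follows.

1. With probability $3\epsilon$, sell every outcome at one random fee $p$, and stop. The fee has an atom of mass $1/J$ at 1 and density $1/(Jp)$ on $(1,H]$.
2. Otherwise split the bidders into $S_1$ and $S_2$ by fair coins, and compute $g_1=\mathcal A(S_1)$ and $g_2=\mathcal A(S_2)$.
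3. Draw $s$ uniformly from $[1-\epsilon,1]$. Offer the prices $s\,g_1$ to $S_2$ and $s\,g_2$ to $S_1$.

**Theorem 3** *If $\mathcal A$ is a $\beta$-approximation algorithm, then on every market DRSO has*
$$\mathrm{profit}(S)\ge(1-4\epsilon)\,\mathrm{OPT}(S)/\beta-e\,\kappa_{\epsilon^2/J}.$$

Let $\sigma_i$ be independent fair signs. Let $r_B(n)$ be the supremum of $\mathbf E\sup_g\sum_{i\le n}\sigma_iu_g(\tau_i)$ over bidders with $|\tau_i|\le B$.

**Theorem 4** *The following are equivalent.*

*(a) $\mathrm{loss}_\epsilon<\infty$ for every $\epsilon>0$.*

*(b) $\kappa_\epsilon<\infty$ for every $\epsilon>0$.*

*(c) $r_B(n)=o(n)$ for every $B$.*

*(d) For every $\epsilon\in(0,1/4]$ there is an $A$ such that DRSO, with any $\beta$-approximation algorithm, earns at least $(1-4\epsilon)\mathrm{OPT}(S)/\beta-A$ on every market.*

Both theorems rest on the fact that $\kappa$ controls payments that have been averaged over a range of scalings.

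**Lemma 5** *Fix bidders $\tau_i$ and bounded intervals $I_i\subset(0,\infty)$ of positive length. Let $\bar g(i)$ be the average of $g(\tau_i/s)$ over $s\in I_i$, and let $Z=\sum_i|\tau_i|/|I_i|$. If the $N_i$ are independent Poisson($\rho$) variables, then for every $\eta>0$,*
$$\mathbf E\sup_g\sum_i(N_i-\rho)\bar g(i)\le\kappa_\eta+\eta\rho Z,\qquad \mathbf E\sup_g\sum_i\sigma_i\bar g(i)\le\tfrac e2(\kappa_\eta+\eta Z).$$

*Proof:* For each $i$, take the bidders $\tau_i/s$ with $s$ in a Poisson process of rate $\rho/|I_i|$. Together they form an equal-revenue market $\Pi$ of weight $\rho Z$. Let $N_i$ count the points of the $i$th process in $I_i$. Given these counts, the expectation of $g(\Pi)$ is $\rho Z+\sum_i(N_i-\rho)\bar g(i)$. Jensen's inequality gives the first bound.

Now take $\rho=1$. Put $\sigma_i=-1$ if $N_i=0$ and $\sigma_i=1$ if $N_i\ge2$. If $N_i=1$, randomize $\sigma_i$ so that it is fair overall. Then $\mathbf E[N_i-1\mid\sigma_i]=2\sigma_i/e$, and Jensen's inequality gives the second bound. □

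*Proof of Theorem 3:* Define $\bar g(i)$ with $I_i=[1-\epsilon,1]$ if $|\tau_i|\ge1$, and let $\bar g(i)=0$ otherwise. By Lemma 1, $\bar g(i)\ge g(\tau_i)$. At prices $s\,g$, bidder $i$ pays $s\,g(\tau_i/s)$, which averages to at least $(1-\epsilon)\bar g(i)$.

Let $\sigma_i=1$ on $S_1$ and $\sigma_i=-1$ on $S_2$. Then
$$\bar g_1(S_2)\ge g_1(S_1)-\sup_g\sum_i\sigma_i\bar g(i),$$
and symmetrically for $g_2$. Also $g_1(S_1)+g_2(S_2)\ge\mathrm{OPT}(S)/\beta$.

Let $S'$ be the bidders with $1\le|\tau_i|\le H$. Put $W=\sum_{S'}|\tau_i|$ and $\mathcal R=\mathbf E\sup_g\sum_{S'}\sigma_i\bar g(i)$. The fee collects $\min(|\tau_i|,H)/J$ in expectation from each bidder with $|\tau_i|\ge1$. A bidder with $|\tau_i|>H$ adds at most $2h$ to the two suprema, and yields at least $3h$ through Step 1. Therefore
$$\mathrm{profit}(S)\ge(1-4\epsilon)\,\mathrm{OPT}(S)/\beta-2\mathcal R+3\epsilon W/J. \tag{2}$$
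Lemma 5 with $\eta=\epsilon^2/J$ gives $2\mathcal R\le e\kappa_\eta+e\epsilon W/J$, which completes the proof. □

*Proof of Theorem 4:* Theorem 2 shows that (a) implies (b).

Assume (b), and let $B\ge2$. With $I_i=[1,B]$, Lemma 1 gives $u_g(\tau_i)=(B-1)\bar g(i)$ whenever $|\tau_i|\le B$. By Lemma 5, $r_B(n)\le\frac e2B(\kappa_\eta+\eta n)$ for every $\eta$. This is (c).

Assume (c). For the averages used in (2), Lemma 1 gives
$$\epsilon\,\bar g(i)=(1-\epsilon)\,u_g\big(\tau_i/(1-\epsilon)\big)-u_g(\tau_i).$$
Hence $\mathcal R\le(2/\epsilon)\,r_{2H}(|S'|)=o(|S'|)$. Since $W\ge|S'|$, the quantity $2\mathcal R-3\epsilon W/J$ is bounded above over all markets. This is (d).

Finally, (d) implies (a), because a possibly inefficient $\beta$-approximation exists for every $\beta>1$. □

## 4 An Optimal Reduction for Attribute Auctions

Theorem 3 uses the complexity at accuracy about $\epsilon^2$. For attribute auctions we now use it at accuracy $\epsilon$.

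The idea is to charge each bidder her average marginal contribution to OPT. These contributions add up to about OPT, and each is a nondecreasing function of the bidder's value. A random price can collect such a function exactly, except that the required probabilities may sum to more than one. We add phantom equal-revenue bidders, and show that this excess then appears as overfitting to the phantoms.

### 4.1 The Phantom Auction

Let $0<\epsilon\le1/8$ and $L=1+\ln h$. Let $V$ be a smallest geometric grid from 1 to $h$ with ratio at most $1+\epsilon$.

A *curve* is a nondecreasing, right-continuous step function $R$ that vanishes below 1 and jumps only on $V$. Its *mass* is
$$\mathrm{mass}(R)=\int_0^\infty R(z)\,\frac{dz}{z^2}=\sum_{p\in V}\frac{\text{jump of $R$ at $p$}}{p}.$$
If the mass is at most 1, we can *draw a price from $R$*: choose each $p$ with probability equal to its term in the sum, and otherwise refuse to sell. A bidder of value $z$ then pays $R(z)$ in expectation. Let $\iota$ be the curve with $\iota(z)=z$ on $V$. Its mass is at most $\int_1^\infty\min(z,h)z^{-2}dz=L$.

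When computing prices for others, the auction ignores bids below 1. It caps every other bid at $h$ and rounds it up to $V$. Write $v_j$ for the result, and put $w_j=v_j/L$. The price for bidder $i$ is computed as follows.

1. Define a random market $\omega_i$. Draw $t$ uniformly from $[0,1/2]$. Independently, each $j\ne i$ contributes the bidder $(x_j,v_j)$ with probability $t$, a phantom cluster $C_j$ with attribute $x_j$ and weight $w_j$ with probability $1/2$, and nothing otherwise.
2. Let $D_i$ be the curve whose values on $V$ are
$$D_i(z)=\mathbf E\big[\mathrm{OPT}(\omega_i+(x_i,z))-\mathrm{OPT}(\omega_i)\big].$$
Compute the corresponding empirical curve $\hat D_i$ from $M=\lceil2L^4\epsilon^{-2}\ln(2|V|)\rceil$ samples of $\omega_i$, using the same samples for all $z$.
3. Find the least $\ell_i\ge0$ with $\mathrm{mass}\big((\hat D_i-\ell_i)^+\big)\le1+3\epsilon$.
4. Draw $p$ from the curve
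$$R_i=\frac{(\hat D_i-\ell_i)^++5\epsilon\,\iota/L}{1+8\epsilon},$$
and offer the price $p/(1+\epsilon)$.

The curve $R_i$ has mass at most 1 and does not depend on $i$'s bid. So the auction is well defined and truthful. It evaluates OPT $n\cdot\mathrm{poly}(L,1/\epsilon)$ times, on markets of expected size at most $nh$, and uses no other information about $\mathcal G$.

**Theorem 6** *For every class of pricing functions and every market, the phantom auction has*
$$(1+10\epsilon)\,\mathrm{profit}(S)\ge\mathrm{OPT}(S)-8(1+\ln h)\,\kappa_\epsilon .$$

Theorem 2 and (1) then give the following.

**Corollary 7** *For every class of pricing functions and $\epsilon\le1$,*
$$\frac{\kappa_{2\epsilon}-4h}{4\epsilon}\ \le\ \mathrm{size}_\epsilon\ \le\ \frac{48(1+\ln h)\,\kappa_{\epsilon/20}}{\epsilon}.$$

**Note:** With fresh coins for each bidder, the payments are independent and lie in $[0,h]$. Chernoff bounds therefore give high-probability versions of these guarantees.

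### 4.2 Analysis

Removing bidders with values below 1, capping and rounding up cannot lower OPT. Until the last step, $S$ denotes this rounded market. Write $\kappa=\kappa_\epsilon$ and $w(Q)=\sum_{i\in Q}w_i$. Let $\omega$ be generated as in Step 1, but from all the bidders.

The first lemma uses Owen's diagonal formula for the Shapley value [19].

**Lemma 8** $\sum_iD_i(v_i)\ge\mathrm{OPT}(S)-\epsilon\,w(S)-2\kappa$.

*Proof:* Let $\Phi(t)=\mathbf E[\mathrm{OPT}(\omega)\mid t]$. Increasing $t$ moves probability, for each bidder, from contributing nothing to contributing herself. Hence
$$\Phi'(t)=\sum_i\mathbf E\big[\mathrm{OPT}(\omega_i+(x_i,v_i))-\mathrm{OPT}(\omega_i)\ \big|\ t\big],$$
and so $\sum_iD_i(v_i)=2(\Phi(1/2)-\Phi(0))$.

At $t=1/2$, an offer $g$ has expected profit $(g(S)+w(S))/2$. Thus $2\Phi(1/2)\ge\mathrm{OPT}(S)+w(S)$. At $t=0$ only clusters are present, so $2\Phi(0)\le(1+\epsilon)w(S)+2\kappa$. □

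Next let
$$\Gamma_i=\mathbf E[\mathrm{OPT}(\omega_i+C_i)-\mathrm{OPT}(\omega_i)]$$
be the marginal contribution of $i$'s cluster. Whatever the real bids are, the clusters cannot contribute much more than their weights.

**Lemma 9** $\sum_i\big(\Gamma_i-(1+\epsilon)w_i\big)^+\le2\kappa$.

*Proof:* Let $Q$ be the fixed set of indices whose terms are positive. Let $B$ be the random set of bidders who contribute a cluster to $\omega$. For every $g\in\mathcal G$ and $i\in B$,
$$\mathrm{OPT}(\omega)-\mathrm{OPT}(\omega-C_i)\le g(C_i)+\big(\mathrm{OPT}(\omega)-g(\omega)\big).$$
Sum over $Q\cap B$ and let $g(\omega)$ approach $\mathrm{OPT}(\omega)$. This gives
$$\sum_{i\in Q\cap B}\big[\mathrm{OPT}(\omega)-\mathrm{OPT}(\omega-C_i)\big]\le\mathrm{OPT}\Big(\bigcup_{i\in Q\cap B}C_i\Big).$$
The event $i\in B$ has probability $1/2$ and is independent of $t$ and of the other contributions. So the left side has expectation $\frac12\sum_Q\Gamma_i$. Given $B$, the market on the right is an equal-revenue market. So the right side has expectation at most $\frac12(1+\epsilon)w(Q)+\kappa$. □

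The next lemma shows that a curve with too much mass would make $\Gamma_i$ large.

**Lemma 10** *For $0<b\le w_i$,*
$$b\int_b^\infty D_i(z)\,\frac{dz}{z^2}-b\ \le\ e\,(\Gamma_i-w_i).$$

*Proof:* Fix $\omega_i$. For a bounded function $\phi$ on $[1,h]$, put
$$F(\phi)=\sup_g\big[g(\omega_i)+\phi(g(x_i))\big]-\mathrm{OPT}(\omega_i).$$
Then $F$ is monotone, $F(0)=0$, and $F(\phi+c)=F(\phi)+c$ for constants $c$. For random $\phi$ we have $\mathbf EF(\phi)\ge F(\mathbf E\phi)$. If $C$ is a set of bidders with attribute $x_i$, let $\phi_C(p)$ be the profit of price $p$ on $C$. Adding $C$ to $\omega_i$ raises OPT by $F(\phi_C)$.

Split $C_i$ into independent clusters $C$ and $C'$ of weights $b$ and $w_i-b$. Averaging over $C'$ gives
$$\mathbf EF(\phi_{C_i})-w_i\ge\mathbf EF(\phi_C)-b.$$
Let $N$ count the bidders of $C$ with value at least $b$, including those below 1 if $b<1$. Then $N$ is Poisson(1). At price $p$, each of these bidders pays $\min(p,b)$ in expectation. The rest of $C$ is independent of $N$ and pays $(b-p)^+$ in expectation.

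Since $\mathbf E[N\mid N\ne1]=1$, the conditional mean of $\phi_C$ given $N\neq1$ is the constant $b$. Therefore $\mathbf E[F(\phi_C)\mid N\ne1]\ge b$.

With probability $1/e$ we have $N=1$. The single value $z\ge b$ then has density $b/z^2$, and $F(\phi_C)\ge F(\phi_{\{z\}})$. Combining the two cases,
$$\mathbf EF(\phi_C)-b\ge\frac1e\Big(b\int_b^\infty F(\phi_{\{z\}})\,\frac{dz}{z^2}-b\Big).$$
Finally, average over $\omega_i$ and use $\mathbf EF(\phi_{\{z\}})\ge D_i(z)$. □

We can now bound what Step 3 gives up. Let
$$\gamma_i=\sup_{0<b\le w_i}\Big(b\int_b^\infty\hat D_i(z)\,\frac{dz}{z^2}-b\Big).$$

**Lemma 11** $\min\{\ell_i,\hat D_i(v_i)\}\le3\epsilon w_i+L(\gamma_i-3\epsilon w_i)^+$.

*Proof:* Drop the index $i$. We may assume $\ell>0$, in which case $(\hat D-\ell)^+$ has mass exactly $1+3\epsilon$. Let $a$ be the first point with $\hat D(a)>\ell$.

If $a\le w$, taking $b=a$ gives $\gamma\ge\ell+3\epsilon a\ge\ell$. The claim follows because $L\ge1$.

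If $a>w$, take $b=w$ and write $\hat D=(\hat D-\ell)^++\min\{\hat D,\ell\}$. All the mass of the first summand lies above $w$. Since $w\le v$,
$$\gamma\ge3\epsilon w+w\int_v^\infty\min\{\hat D(z),\ell\}\,\frac{dz}{z^2}\ge3\epsilon w+\frac1L\min\{\hat D(v),\ell\}.\qquad\square$$

*Proof of Theorem 6:* Let $\xi_i=\max_{z\in V}|\hat D_i(z)-D_i(z)|/z$. Each sampled increment at $z$ lies in $[0,z]$, so Hoeffding's maximal inequality gives
$$\mathbf E\xi_i\le\sqrt{\ln(2|V|)/(2M)}\le\epsilon/(2L^2).$$
We have $|\hat D_i-D_i|\le\xi_i\iota$ and $w_i\,\mathrm{mass}(\iota)\le v_i$. Lemma 10 therefore gives $\gamma_i\le e(\Gamma_i-w_i)+\xi_iv_i$. By Lemma 11 and $e<3$,
$$(\hat D_i(v_i)-\ell_i)^+\ge D_i(v_i)-3\epsilon w_i-eL\big(\Gamma_i-(1+\epsilon)w_i\big)^+-(1+L)\xi_iv_i .$$
The expectation of $(1+L)\xi_iv_i$ is at most $\epsilon w_i$. Summing and applying Lemmas 8 and 9,
$$\mathbf E\sum_i(\hat D_i(v_i)-\ell_i)^+\ge\mathrm{OPT}(S)-5\epsilon\,w(S)-(2+2eL)\kappa .$$
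The term $5\epsilon\iota/L$ in Step 4 adds exactly $5\epsilon\,w(S)$. Hence
$$(1+8\epsilon)\,\mathbf E\sum_iR_i(v_i)\ge\mathrm{OPT}(S)-8L\kappa.$$
If $p$ is at most a bidder's rounded value, then $p/(1+\epsilon)$ is at most her true value. The theorem follows from $(1+\epsilon)(1+8\epsilon)\le1+10\epsilon$. □

## 5 Convergence Rates for Pricing Functions

In this section $h$ is fixed, and hidden constants may depend on it.

### 5.1 Bounds via Fat-Shattering

Let $\mathrm{fat}(\gamma)$ be the largest $d$ for which there are attributes $x_1,\dots,x_d$ and levels $a_1,\dots,a_d$ with the following property. For every set $U$ of indices, some $g\in\mathcal G$ has $g(x_j)\le a_j-\gamma$ on $U$ and $g(x_j)\ge a_j+\gamma$ off $U$. Put
$$\psi(\epsilon)=\sup_{\gamma\ge\epsilon}\ \gamma\cdot\mathrm{fat}(\gamma).$$

The following *best-discount auction* needs only an approximation algorithm $\mathcal A$. Bids below 1 are ignored when computing offers.

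1. With probability $\epsilon$, offer everyone the price 1, and stop.
2. Otherwise split the bidders by fair coins, and let $g=\mathcal A(S_1)$. Among the multiples $sg$ with $0<s\le1$, let $q$ be the most profitable on $S_1$.
3. Offer $e^{-\epsilon}q$ to $S_2$. Treat $S_1$ symmetrically.

**Theorem 12** *For every class of pricing functions,*
$$\kappa_\epsilon\ge\psi(4h^2\epsilon)/(32h^2\epsilon).$$
*Conversely, let $\epsilon=2^{-K}$ for an integer $K\ge4$, and let $\Psi=1+\psi(\epsilon/16)$. With any $\beta$-approximation algorithm, the best-discount auction earns at least*
$$(1-12\epsilon)\,\mathrm{OPT}(S)/\beta-O\Big(\frac\Psi\epsilon\ln^4\frac\Psi\epsilon\Big).$$

In particular, a convergent attribute auction exists exactly when $\mathrm{fat}(\gamma)$ is finite for all $\gamma>0$. The 1-Lipschitz functions from $[0,1]^d$ to $[1,h]$ have $\mathrm{fat}(\gamma)=\Theta(\gamma^{-d})$ as $\gamma\to0$. So Theorem 2 and (1) give:

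**Corollary 13** *For Lipschitz pricing in a fixed dimension $d\ge1$, $\mathrm{size}_\epsilon=\tilde\Theta(\epsilon^{-(d+1)})$.*

*Proof of Theorem 12:* For the lower bound, take $d$ points shattered at a scale $\gamma\ge4h^2\epsilon$. Apply Lemma 5 with $\tau_j=(x_j,1)$ and
$$I_j=[1/(a_j+\gamma),\ 1/(a_j-\gamma)],\qquad |I_j|\ge2\gamma/h^2.$$
Choose the offer corresponding to $U=\{j:N_j>\rho\}$. It has $\bar g(j)\ge1$ on $U$ and $\bar g(j)=0$ elsewhere.

The second and fourth central moments of $N_j$ are $\rho$ and $3\rho^2+\rho$. By Hölder's inequality, $\mathbf E(N_j-\rho)^+\ge\sqrt\rho/4$ for $\rho\ge1$. Hence
$$\kappa_\epsilon\ge d\big(\sqrt\rho/4-\epsilon\rho h^2/(2\gamma)\big).$$
Taking $\sqrt\rho=\gamma/(4h^2\epsilon)$ proves the bound.

For the upper bound, consider only the $n$ bidders with value at least 1. The multiple $g/h$ sells to all of them, so we may assume $s\in[1/h,1]$. Let $\gamma_k=2^{-k}$ for $0\le k\le K$.

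Approximate $g$ within $\gamma_k/4$ by Theorem 15 in the appendix. Since prices are at least 1, this also approximates $\ln g$ within $\gamma_k/4$. Round $\ln s$ within $\gamma_k/4$, and multiply the resulting prices by $e^{-\gamma_k/2}$. Every possible $q$ then has an approximation $q^k$ with
$$e^{-\gamma_k}q\le q^k\le q$$
at all $n$ attributes. The vectors $q^k$ come from a set that does not depend on the split and has log-cardinality at most $T/\gamma_k$, where $T=O(\Psi\ln^2(2n/\epsilon))$.

Let $P=q(S_1)$. By the choice of $s$, the offer $e^{-\gamma_k}q$ earns at most $P$ on $S_1$. So the prices $q(x_i)$ of the bidders in $S_1$ who accept $e^{-\gamma_k}q$ but reject $q$ sum to at most $(e^{\gamma_k}-1)P\le2\gamma_kP$. The payments of those who accept $q$ change by at most $\gamma_kP$ in total under $q^k$. Therefore
$$\sum_{i\in S_1}|q^k(\tau_i)-q(\tau_i)|\le3\gamma_kP.$$
Put $f_0(i)=q^0(\tau_i)$ and $f_k(i)=q^k(\tau_i)-q^{k-1}(\tau_i)$. Then $|f_k|(S_1)\le9\gamma_kP$, and $f_k$ ranges over a fixed set of log-cardinality at most $2T/\gamma_k$.

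For a fixed $f$ with $|f|\le h$ and for $0<\delta\le1$, let
$$Y_f=f(S_1)-f(S_2)-\delta\,|f|(S_1).$$
Its $i$th summand has mean $-\delta|f(i)|/2$ and range at most $3|f(i)|$. By Hoeffding's lemma, $\mathbf E\exp(4\delta Y_f/(9h))\le1$. Thus $\mathbf E\max_{f\in\mathcal F}Y_f\le(9h/(4\delta))\ln|\mathcal F|$ for any fixed finite family $\mathcal F$.

Apply this to $f_k$ with $\delta=\epsilon/((K+1)\gamma_k)$, and sum over $k$:
$$\mathbf E[q^K(S_1)-q^K(S_2)]\le9\epsilon\,\mathbf EP+5h(K+1)^2T/\epsilon .$$
Also $q^K(S_1)\ge e^{-\epsilon}P$, and the offer $e^{-\epsilon}q$ earns at least $e^{-\epsilon}q^K(S_2)$ on $S_2$. Adding the two halves and Step 1, the profit is at least
$$(1-12\epsilon)\,\mathrm{OPT}(S)/\beta-10h(K+1)^2T/\epsilon+\epsilon n.$$
Minimizing the last two terms over $n$ completes the proof. □

### 5.2 Monotone Pricing

Let $\mathcal G$ be the nondecreasing functions from $[0,1]$ to $[1,h]$. This is the class on which RSO failed in the introduction. Here OPT can be computed by dynamic programming [1], so the phantom auction runs in expected polynomial time.

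**Theorem 14** *For monotone pricing, as $\epsilon\to0$,*
$$\mathrm{loss}_\epsilon=\Theta\big(\epsilon^{-1}\log^{3/2}(1/\epsilon)\big),\qquad\mathrm{size}_\epsilon=\Theta\big(\epsilon^{-2}\log^{3/2}(1/\epsilon)\big).$$
*The phantom auction attains both rates.*

*Proof:* By Theorems 2 and 6 and (1), it suffices to show that $\kappa_\epsilon=\Theta(\epsilon^{-1}\log^{3/2}(1/\epsilon))$.

Represent an equal-revenue market of weight $\Lambda$ by a Poisson process of rate $\Lambda$ on the unit square. The point $(y,s)$ has value $1/s$, and the clusters are vertical strips in the order of their attributes. Let $\nu$ be the counting measure of the process minus its mean. For nondecreasing $g$, the buyers lie in $A_g=\{(y,s):s\le1/g(y)\}$. This is a *down-set*, meaning that it is closed under decreasing either coordinate. Put
$$\Delta(\Lambda)=\mathbf E\sup_g\int_{A_g}g(y)\,d\nu .$$
Every equal-revenue market of weight $\Lambda$ has $\mathbf E\,\mathrm{OPT}-\Lambda\le\Delta(\Lambda)$. Equality is approached as the strips become thin, since with probability tending to 1 no strip holds two points. Hence $\kappa_\epsilon=\sup_\Lambda(\Delta(\Lambda)-\epsilon\Lambda)$.

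If $g$ takes values in $[1,h']$, then
$$\int_{A_g}g\,d\nu=h'\,\nu(A_g)-\int_1^{h'}\nu\big(A_g\cap\{g(y)\le t\}\big)\,dt,$$
and all the sets on the right are down-sets. With $\mathrm{disc}$ as in Corollary 17, the choice $h'=h$ gives $\Delta(\Lambda)\le(2h-1)\,\mathrm{disc}(\Lambda)$.

For a lower bound, take $h'=1+\theta\le h$. The sets $A_g$ then consist of the fixed strip $\{s\le1/h'\}$ together with an arbitrary down-set, including its upper boundary, of the remaining strip. That strip has area $\theta/(1+\theta)$, so
$$\Delta(\Lambda)\ge\mathrm{disc}\big(\theta\Lambda/(1+\theta)\big)-\theta\,\mathrm{disc}(\Lambda).$$
For large $\Lambda$, the first term is at least an absolute constant times $\sqrt\theta\,\mathrm{disc}(\Lambda)$. A small fixed $\theta$ therefore gives $\Delta(\Lambda)=\Theta(\sqrt\Lambda\log^{3/4}\Lambda)$ as $\Lambda\to\infty$. Maximizing $\Delta(\Lambda)-\epsilon\Lambda$ gives the claim. □

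## 6 Conclusions, Discussion, and Open Problems

Equal-revenue complexity decides whether a class of offers admits a convergent mechanism, and a pricing algorithm suffices to build one whenever it does. For attribute auctions it also gives the convergence rate. There, a seller with no prior who faces worst-case bidders can keep her loss close to what a known, independent prior already forces.

**Open Problems:** We do not know whether the factor $1+\ln h$ in Theorem 6 is needed. We also do not know whether an approximation algorithm suffices without the logarithmic factors of Theorem 12. For multi-parameter bidders, our characterization of convergence is exact, but the rates in Theorems 2 and 3 differ by a roughly quadratic change in accuracy. Finally, if offers may withhold outcomes or give them away, they no longer all have the same expected profit on an equal-revenue market, and our lower bound does not characterize the loss.

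## References

[1] G. Aggarwal and J. Hartline. Knapsack auctions. *SODA*, 2006.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 1997.

[3] M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 74, 2008.

[4] M.-F. Balcan, T. Sandholm, and E. Vitercik. A general theory of sample complexity for multi-item profit maximization. *EC*, 2018.

[5] S. Bhattacharya, E. Koutsoupias, J. Kulkarni, S. Leonardi, T. Roughgarden, and X. Xu. Near-optimal multi-unit auctions with ordered bidders. *EC*, 2013.

[6] A. Blum and J. Hartline. Near-optimal online auctions. *SODA*, 2005.

[7] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

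[8] N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. In *Empirical Inference*, Springer, 2013.

[9] N. Chen, N. Gravin, and P. Lu. Optimal competitive auctions. *STOC*, 2014.

[10] T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[11] N. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.

[12] A. Goldberg, J. Hartline, A. Karlin, and M. Saks. A lower bound on the competitive ratio of truthful auctions. *STACS*, 2004.

[13] Y. Han, Z. Zhou, A. Flores, E. Ordentlich, and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.

[14] S. Hart and N. Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.

[15] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

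[16] M. Mohri and A. Muñoz Medina. Learning theory and algorithms for revenue optimization in second price auctions with reserve. *ICML*, 2014.

[17] J. Morgenstern and T. Roughgarden. Learning simple auctions. *COLT*, 2016.

[18] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

[19] G. Owen. Multilinear extensions of games. *Management Science*, 18, 1972.

[20] P. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6, 1986.

[21] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A Covering and Matching Bounds

The two published results below are used only in Section 5.

**Theorem 15** ([2]) *Fix $h$. For any $n$ attributes and $0<\gamma\le1$, there is a subset of $[1,h]^n$ of log-cardinality*
$$O\big((1+\mathrm{fat}(\gamma/4))\ln^2(2n/\gamma)\big)$$
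*that contains, for each $g\in\mathcal G$, a vector within $\gamma$ of $g$ at all $n$ attributes.*

**Theorem 16** ([15,20]) *Give independent fair signs to $n\ge2$ independent uniform points of the unit square. Match as many minus points as possible to distinct plus points above and to the right of them. The expected number of unmatched points is $\Theta(\sqrt n\log^{3/4}n)$.*

**Corollary 17** *Let $\nu$ be the centered counting measure of a Poisson process of rate $\Lambda$ on the unit square. With $A$ ranging over down-sets,*
$$\mathrm{disc}(\Lambda):=\mathbf E\sup_A\nu(A)=\mathbf E\sup_A(-\nu(A)),$$
*and $\mathrm{disc}(\Lambda)=\Theta(\sqrt\Lambda\log^{3/4}\Lambda)$ as $\Lambda\to\infty$.*

*Proof:* The two expectations are equal, by taking complements and rotating the square through a half-turn.

Let $\nu'$ be an independent copy of $\nu$. Call the points of the first process plus and those of the second minus. By the deficiency form of Hall's theorem, $\sup_A(\nu-\nu')(A)$ is the number of unmatched plus points. Its expectation is half the expected number of unmatched points. This is $\Theta(\sqrt\Lambda\log^{3/4}\Lambda)$ by Theorem 16 and the concentration of the Poisson number of points. The same expectation is at least $\mathrm{disc}(\Lambda)$ by Jensen's inequality, and at most $2\,\mathrm{disc}(\Lambda)$ by subadditivity. □
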